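# Pointwise convergence and sharp jump bounds for products of nonlinear Dunford–Schwartz resolvents with monotone parameters and bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the product of $M$ resolvents of maximal monotone operators with a common zero, when each resolvent parameter runs through a monotone sequence. The operators act on a Hilbert-valued $L^2$ space over a finite measure. They may be nonlinear and need not commute. Suppose that the resolvents are nonexpansive in $L^1$ and $L^\infty$, and apply the product to a function at bounded distance from the common zero. We prove that the resulting sequence converges almost everywhere, has finite $r$-variation for every $r>2$, and makes on average $O(\rho^{-2}\log^{2M-2}(1/\rho))$ jumps of size $\rho$. This order is optimal for every $M$. The result is a nonlinear counterpart, for Abel means, of the multiparameter ergodic theorem of Dunford and Zygmund. Unlike the linear theorem, it can fail when one parameter is not monotone. Over a one-point measure space, the estimates apply to arbitrary maximal monotone operators with a common zero.

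*Keywords:* Multi-step algorithm, variational inclusion, resolvent, W-mapping, nonlinear ergodic theorem, jump inequality.

*2020 MSC:* 47H25, 47H05, 47H09, 47A35.

## 1. Introduction

This paper connects systems of variational inclusions, common fixed point problems and pointwise ergodic theorems. We first recall each subject in the form needed below.

Let $H$ be a real Hilbert space with norm $|\cdot|$, let $(S,\mu)$ be a finite measure space, and put $\mathcal H=L^2(\mu;H)$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal H$ and $\|\cdot\|_p$ for the norm of $L^p(\mu;H)$. If $S$ is a single point of mass one, then $\mathcal H=H$ and all these norms agree. We call this the *one-point case*.

**System of Variational Inclusion Problems.**

Given maximal monotone operators $R_i$ and inverse strongly monotone mappings $B_i$, one seeks $x^*$ with
$$0\in B_ix^*+R_ix^*,\qquad i=1,\dots,M.$$
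Generalized mixed equilibrium problems can be put in this form under the usual hypotheses [22]. Write $J_{R,t}=(I+tR)^{-1}$. The algorithm of Ceng, Latif and Al-Mazrooei [8] is built on the multi-step operator
$$J_{R_M,t_M}(I-t_MB_M)\cdots J_{R_1,t_1}(I-t_1B_1).\tag{1.1}$$
Their proof requires control of how this operator moves with its parameters; see [8, (3.8), (3.9)]. That control uses parameters in compact subintervals of $(0,\infty)$, and it degenerates as the intervals grow.

**Common Fixed Point Problem.**

Common fixed points of nonexpansive mappings $T_1,T_2,\dots$ are treated in [8] by the W-mapping of Shimoji and Takahashi [21]. If all $T_n$ equal $T$ and all weights equal $\lambda\in(0,1)$, then $y=Wx$ solves $y=\lambda Ty+(1-\lambda)x$. Hence
$$W=J_{I-T,t},\qquad t=\lambda/(1-\lambda).\tag{1.2}$$
For linear $T$, this is the Abel mean $(1-\lambda)\sum_{k\ge0}\lambda^kT^k$. Products of resolvents therefore include the multiparameter Abel means of ergodic theory.

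**Pointwise Ergodic Problem.**

We call $T:\mathcal H\to\mathcal H$ a *Dunford–Schwartz mapping*, or *DS mapping*, if
$$\|Tx-Ty\|_1\le\|x-y\|_1,\qquad \|Tx-Ty\|_\infty\le\|x-y\|_\infty\qquad(x,y\in\mathcal H).$$
In the one-point case, this just means that $T$ is nonexpansive. For linear DS operators on scalar functions, products of ergodic means converge almost everywhere on $L^p$, $p>1$, as the parameters tend to infinity independently. No commutativity is required. This theorem goes back to Dunford [9], Zygmund [25], and Dunford and Schwartz [10].

Two quantities measure the convergence of a sequence $x=(x_n)$ at a point $\omega\in S$. The *jump count* $N_\rho(x)(\omega)$ is the supremum of all $N$ for which there are indices $j_1<k_1\le j_2<k_2\le\dots\le j_N<k_N$ with $|x_{k_l}(\omega)-x_{j_l}(\omega)|>\rho$ for every $l$. The *$r$-variation* is
$$V_r(x)(\omega)=\sup_{k_0<\dots<k_N}\Big(\sum_{l=1}^N|x_{k_l}(\omega)-x_{k_{l-1}}(\omega)|^r\Big)^{1/r}.$$

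**Problem to be considered.**

**Problem 1.1.** Let $R_1,\dots,R_M$ have a common zero and DS resolvents, and put
$$x_n=J_{R_M,t_{M,n}}\cdots J_{R_1,t_{1,n}}u .$$
Does $(x_n)$ converge almost everywhere? Can $N_\rho(x)$ and $V_r(x)$ be estimated independently of the operators and of the range of the parameters?

*Remark 1.2.* The main difficulty arises for $M\ge2$, because every factor after the first acts on a moving argument. The linear convergence theorem handles this by dominating each operator by a positive one and iterating a maximal inequality. That argument cannot extend to nonlinear DS mappings, since its conclusion is false for them (Example 3.5).

Norm convergence of the path (1.2) is due to Browder [7] and Halpern [11]. Variation and jump inequalities for martingales and linear ergodic means were developed in [6, 12, 17, 18, 20]. Multiparameter oscillation inequalities for commuting linear operators appear in [13, 19]. On the nonlinear side, Krengel [15] found a DS mapping whose Cesàro means fail to converge almost everywhere on a bounded function. Wittmann [23] proved a pointwise theorem for recursively defined means of one mapping, under hypotheses that include order preservation. Pointwise theorems for means in Hadamard spaces are given in [1, 2].

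We answer both questions of Problem 1.1 affirmatively when each parameter sequence is monotone and $u$ is at bounded distance from a common zero. We also determine the exact order of the jump count for every $M$. To our knowledge, the variation estimate is new even for noncommuting linear operators and for conditional expectations along unrelated filtrations.

The proof uses several known ideas. Counting jumps by uniform approximation with paths of finite length comes from Pisier and Xu [20]. We construct such paths by adding dry friction to the resolvent equation, as in the play operator of hysteresis theory [14]. The moving argument is treated by a version of Young's integration estimate [24]. The separation into long and short variations, together with a Rademacher–Menshov decomposition, is standard in linear ergodic theory; see [6, 12, 19].

## 2. Preliminaries

We refer to [3] for the standard facts on maximal monotone operators. The first lemma is a familiar interpolation argument; compare [4].

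**Lemma 2.1.** *Every DS mapping $T$ is nonexpansive on $\mathcal H$.*

*Proof.* For $c>0$, let $v-y$ be the pointwise projection of $x-y$ onto the ball of radius $c$ in $H$. Then $|Tx-Ty|\le|Tx-Tv|+c$. Hence
$$\int(|Tx-Ty|-c)_+\,d\mu\le\|x-v\|_1=\int(|x-y|-c)_+\,d\mu .$$
Integrate over $c\in(0,\infty)$. □

**Definition 2.2.** A family $(J_t)_{t>0}$ of DS mappings is *admissible* if it has one of the following forms:

- **(R)** $J_t=J_{R,t}$ for a maximal monotone operator $R$ on $\mathcal H$.
- **(P)** $J_t$ is the metric projection onto a nonempty closed convex set $K_t$, and $K_{t'}\subset K_t$ for $t'\ge t$.

In the one-point case, every family of the form (R) or (P) is admissible. In general, the W-mappings (1.2) of a DS mapping $T$ are admissible. Indeed, they are the limits of the DS mappings $W_0=I$, $W_{n+1}=\lambda TW_n+(1-\lambda)I$. Other examples are conditional expectations along a filtration, and resolvents of completely accretive maximal monotone operators such as the $p$-Laplacian [4].

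For $t'\ge t$, put $\theta(t,t')=t/t'$ in case (R) and $\theta(t,t')=0$ in case (P). If $y=J_tx$ and $y'=J_{t'}x'$, then
$$\langle (x-y)-\theta(t,t')(x'-y'),\,y-y'\rangle\ge0.\tag{2.1}$$
This is the monotonicity of $R$ in case (R), and the characterization of projections in case (P). In case (R), the resolvent identity $J_{t'}x=J_t\big(\frac t{t'}x+(1-\frac t{t'})J_{t'}x\big)$ also gives
$$\|J_{t'}x-J_tx\|_\infty\le(1-t/t')\,\|x-J_{t'}x\|_\infty.\tag{2.2}$$
If the $J_t$ have a common fixed point, then $J_tx$ converges in $\mathcal H$, as $t\to\infty$, to the projection of $x$ onto their common fixed point set [3].

A *path* is a sequence $x=(x_k)_{k\in\mathbb Z}$ in $L^\infty(\mu;H)$ with finitely many nonzero terms. A *time change* of $x$ is a path $x\circ\tau$, where $\tau:\mathbb Z\to\mathbb Z$ is nondecreasing and unbounded in both directions. It is a *subpath* if $\tau$ is strictly increasing. Put $\Delta x_k=x_k-x_{k-1}$ and
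$$\|x\|_\infty=\max_k\|x_k\|_\infty,\qquad \ell(x)=\sum_k\|\Delta x_k\|_1,\qquad q(x)=\sum_k\|\Delta x_k\|_2^2 .$$
Let $Q(x)$ be the supremum of $q$ over all subpaths of $x$. Both $\ell$ and $\sqrt Q$ are norms on paths. For $\rho>0$, define
$$E_\rho(x)=\inf\{\rho\,\ell(z)+Q(z):\ z\text{ is a path},\ \|x-z\|_\infty\le\rho\}.$$
Define $e_\rho(x)$ in the same way with $q$ in place of $Q$.

Time changes do not increase $\ell$, $Q$ or $E_\rho$, and reversal of time preserves them. We have $E_\rho(x)=0$ for $\rho\ge\|x\|_\infty$. Taking $z=x$ for smaller $\rho$ shows that $\sup_\rho E_\rho(x)<\infty$.

For two paths, put $[z,w]=\sum_k\langle z_k,\Delta w_k\rangle$. Hölder's inequality and summation by parts give
$$|[z,w]|\le\|z\|_\infty\,\ell(w),\qquad |[z,w]|\le\ell(z)\,\|w\|_\infty,\qquad [w,w]=\tfrac12q(w).\tag{2.3}$$

**Lemma 2.3.** *Let $x$ be a path and $\rho>0$.*

(a) $\rho^2\int N_{3\rho}(x)\,d\mu\le E_\rho(x)$.

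(b) $E_\rho(x)\le3\|V_2(x)\|_2^2$.

(c) $E_\rho(x)\le10\sup e_\rho(x\circ\tau)$, *where the supremum is over all subpaths.*

(d) *Let $G$ be a DS mapping with $G0=0$, let $(c_k)\subset[0,1]$ be monotone, and put $x'_k=(1-c_k)x_k+c_kGx_k$. Then $E_\rho(x')\le6E_\rho(x)$.*

*Proof.* (a) If $\|x-z\|_\infty\le\rho$, then $\rho N_{3\rho}(x)\le\sum_k|\Delta z_k|$ almost everywhere.

(b) We may suppose that $x$ vanishes outside $[1,n]$. Put $z_k=0$ outside $[1,n]$. For $1\le k\le n$, put $z_k(\omega)=x_k(\omega)$ if $|x_k(\omega)-z_{k-1}(\omega)|>\rho$, and $z_k(\omega)=z_{k-1}(\omega)$ otherwise. Then $\|x-z\|_\infty\le\rho$ and $V_2(z)\le V_2(x)$, so $Q(z)\le\|V_2(x)\|_2^2$. At each $\omega$, the nonzero increments of $z$ up to time $n$ have norm greater than $\rho$. The norm of the last increment is at most the sum of the earlier ones. Thus $\rho\,\ell(z)\le2\|V_2(x)\|_2^2$.

(c) Let $a$ exceed the supremum, and choose $z$ within $\rho$ of $x$ with $\rho\,\ell(z)\le a$. For a subpath $x\circ\tau$, choose $z'$ within $\rho$ of it with $q(z')\le a$. The functions $f=|\Delta(z\circ\tau)_k|$ and $g=|\Delta z'_k|$ satisfy $f\le g+4\rho$, and hence $f^2\le g^2+8\rho f$. Integrating and summing gives $q(z\circ\tau)\le9a$. Therefore $\rho\,\ell(z)+Q(z)\le10a$.

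(d) Given $z$ within $\rho$ of $x$, put $z'_k=(1-c_k)z_k+c_kGz_k$. Then $z'$ is within $\rho$ of $x'$, and
$$\|z'_k-z'_j\|_p\le\|z_k-z_j\|_p+2|c_k-c_j|\,\|z_j\|_p\qquad(p=1,2).$$
Since $2\|z_j\|_1\le\ell(z)$ and $2\|z_j\|_2^2\le Q(z)$, we obtain $\ell(z')\le2\ell(z)$ and $Q(z')\le6Q(z)$. □

The next lemma constructs approximating paths by means of friction.

**Lemma 2.4.** *Let $(J_t)$ be admissible with $J_t0=0$. Let $z$ be a path vanishing outside $[1,n]$, and put $y_k=J_{t_k}z_k$, where $(t_k)$ is nonincreasing. Assume that $\theta_k=\theta(t_k,t_{k-1})<1$ for $2\le k\le n$. Then, for each $\rho>0$, there is a path $w$ vanishing outside $[1,n]$ such that $\|w-y\|_\infty\le\rho$ and*
$$\rho\,\ell(w)+q(w)\le2[z,w]+\frac12\sum_{k=2}^n\frac{\theta_k}{1-\theta_k}\|\Delta z_k\|_2^2.\tag{2.4}$$

*Proof.* Put $w_k=0$ outside $[1,n]$, and define $w_1,\dots,w_n$ successively as follows. Write $J_{t_k}=(I+A_k)^{-1}$, where $A_k$ is $t_kR$ or the normal cone operator of $K_{t_k}$. The function $\phi_k=\rho\|\cdot-w_{k-1}\|_1$ is convex and continuous on $\mathcal H$, so $A_k+\partial\phi_k$ is maximal monotone. By Minty's theorem, there is $w_k$ with $z_k\in w_k+A_kw_k+\partial\phi_k(w_k)$. This means that, for some $s_k$,
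$$w_k=J_{t_k}(z_k-\rho s_k),\qquad\|s_k\|_\infty\le1,\qquad\langle s_k,\Delta w_k\rangle=\|\Delta w_k\|_1 .$$
The DS property gives $\|w_k-y_k\|_\infty\le\rho$.

For $2\le k\le n$, inequality (2.1) yields
$$\begin{aligned}(1-\theta_k)\langle z_k-w_k,\Delta w_k\rangle+\theta_k\langle\Delta z_k-\Delta w_k,\Delta w_k\rangle
&\ge\rho\langle s_k-\theta_ks_{k-1},\Delta w_k\rangle\\&\ge(1-\theta_k)\rho\|\Delta w_k\|_1 .\end{aligned}$$
Consequently,
$$\rho\|\Delta w_k\|_1\le\langle z_k-w_k,\Delta w_k\rangle+\frac{\theta_k}{4(1-\theta_k)}\|\Delta z_k\|_2^2 .$$
For $k=1$, this holds without the last term, by (2.1) with $x'=y'=0$. Sum over $1\le k\le n$, and use $[w,w]=\frac12q(w)$ and $\ell(w)\le2\sum_{k=1}^n\|\Delta w_k\|_1$. □

## 3. Algorithm and Convergence Result

We allow a relaxation step after each resolvent, so that the forward steps in (1.1) are covered.

**Algorithm 3.1.** For $i=1,\dots,M$, let $(J^i_t)_{t>0}$ be an admissible family and $G_i$ a DS mapping. Given $u\in\mathcal H$, $t_{i,n}>0$ and $c_{i,n}\in[0,1]$, define for $n\ge1$
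$$\begin{cases}x^0_n=u,\\ x^i_n=\big((1-c_{i,n})I+c_{i,n}G_i\big)J^i_{t_{i,n}}x^{i-1}_n,\quad i=1,\dots,M,\\ x_n=x^M_n .\end{cases}\tag{3.1}$$

The choice $c_{i,n}=0$ gives the products in Problem 1.1.

**Theorem 3.1.** *Let $x=(x_n)$ be generated by Algorithm 3.1. Assume that:*

(i) *some $x^*\in\mathcal H$ is fixed by all $J^i_t$ and all $G_i$, and $L=\|u-x^*\|_\infty<\infty$;*

(ii) *each of the sequences $(t_{i,n})_n$ and $(c_{i,n})_n$ is monotone, in either direction.*

*Then the following assertions hold, with constants depending only on their subscripts.*

(a) *For $0<\rho\le L$,*
$$\int N_\rho(x)\,d\mu\le C_M\,\frac{\|u-x^*\|_2^2}{\rho^2}\Big(\log\frac{2L}\rho\Big)^{2M-2}.\tag{3.2}$$

(b) *For every $r>2$,*
$$\int V_r(x)^r\,d\mu\le C_{M,r}\,L^{r-2}\|u-x^*\|_2^2 .$$

(c) *The sequence $(x_n)$ converges almost everywhere and in $\mathcal H$. If $c_{i,n}=0$ and $t_{i,n}\to\infty$ for all $i$, the limit is $P_M\cdots P_1u$, where $P_i$ projects onto the common fixed point set of $(J^i_t)_{t>0}$.*

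*Proof.* The case $L=0$ is trivial. By translation and scaling, we may assume that $x^*=0$ and $L=1$. By monotone convergence, it suffices to prove (a) for $x_1,\dots,x_n$ with $n$ fixed. We regard $(x^i_k)_{1\le k\le n}$ as a path $x^i$ by extending it by zero. Then $\|x^i\|_\infty\le1$.

The argument has six steps. Step 1 treats the first factor, Steps 2–5 treat each later factor, and Step 6 combines the estimates.

**Step 1.** We show that
$$E_\sigma(x^1)\le240\|u\|_2^2\qquad\text{for all }\sigma>0.\tag{3.3}$$

Let $y_k=J^1_{t_{1,k}}u$ on $[1,n]$, and let $y_k=0$ elsewhere. To estimate $e_\sigma(y)$, we may reverse time and delete repeated parameters, since terms of an approximating path can be repeated at no cost. So suppose that the parameters decrease strictly. Apply Lemma 2.4 with $z_k=u$ on $[1,n]$. The sum in (2.4) vanishes, and therefore
$$\|w_n\|_2^2\le\sigma\ell(w)+q(w)\le2\langle u,w_n\rangle .$$
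Hence $\|w_n\|_2\le2\|u\|_2$ and $e_\sigma(y)\le4\|u\|_2^2$. Every nonzero subpath of $y$ has the same form. Lemma 2.3 (c) and (d) now give (3.3).

**Step 2.** We begin the proof of the following claim.

> **Claim.** There is an absolute constant $C_0$ with this property. Let $(J_t)$ be admissible with $J_t0=0$, let $(t_k)$ be monotone, let $\xi$ be a path with $\|\xi\|_\infty\le1$, and put $y_k=J_{t_k}\xi_k$. If $m\ge1$ is an integer and $E_\sigma(\xi)\le a$ for all $\sigma\ge2^{-m}$, then $E_\sigma(y)\le C_0m^2a$ for all $\sigma\ge5\cdot2^{-m}$.

We may assume that $(t_k)$ is nonincreasing. After an arbitrarily small increase of $a$, we may also assume that $E_\sigma(\xi)<a$ for $\sigma\ge2^{-m}$.

In case (R), we arrange that $(t_k)$ takes every value $2^{-i/2^m}$, $i\in\mathbb Z$. To do so, fix an interval of indices containing the support of $\xi$. Inside it, insert the missing intermediate values and repeat the preceding term of $\xi$. Outside it, use the remaining grid values as parameters. The new $\xi$ is a time change of the old one, and the old $y$ is a subpath of the new one. It is therefore enough to prove the claim for the new paths.

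Put
$$b_0=\sup\{E_\sigma(y):\sigma\ge5\cdot2^{-m}\}<\infty .$$
Fix $b>b_0$ and $\Lambda\ge5$, and set $\Gamma=3m(\Lambda a+b/\Lambda)$. Fix also $d\in\{1,\dots,m\}$ and put $\rho=2^{-d}$. Our aim is to find a path $w$ with
$$\|y-w\|_\infty\le5\rho,\qquad\rho\,\ell(w)+Q(w)\le1000\,(m^2a+\Gamma).\tag{3.4}$$

For $1\le j\le d$, choose paths $z^j$ and $v^j$ such that
$$\|\xi-z^j\|_\infty\le2^{-j},\qquad 2^{-j}\ell(z^j)+Q(z^j)\le a,$$
$$\|y-v^j\|_\infty\le\Lambda2^{-j},\qquad \Lambda2^{-j}\ell(v^j)\le b .$$
Put $z^0=0$, $z=z^d$ and $Y_k=J_{t_k}z_k$. Then $\|Y-y\|_\infty\le\rho$. We assert that, for every strictly increasing $\tau$ and every path $w$,
$$\|w-Y\circ\tau\|_\infty\le\rho\quad\Longrightarrow\quad[z\circ\tau,w]\le\Gamma.\tag{3.5}$$

To see this, put $g^j=(z^j-z^{j-1})\circ\tau$. We have
$$\|g^j\|_\infty\le3\cdot2^{-j},\qquad\ell(g^j)\le\tfrac32\,2^ja,\qquad\|w-v^j\circ\tau\|_\infty\le2\rho+\Lambda2^{-j}\le2\Lambda2^{-j}.$$
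The two inequalities in (2.3) give
$$[g^j,w]=[g^j,v^j\circ\tau]+[g^j,w-v^j\circ\tau]\le3b/\Lambda+3\Lambda a .$$
Summing over $j$ proves (3.5).

**Step 3.** We treat well separated parameters.

Let $\tau$ be strictly increasing, with $\theta(t_{\tau(k)},t_{\tau(k-1)})\le\frac12$ for all $k$. Lemma 2.4 and (3.5) give $e_\rho(Y\circ\tau)\le2\Gamma+a/2$. The same estimate holds for every subpath of $Y\circ\tau$. By Lemma 2.3 (c),
$$E_\rho(Y\circ\tau)\le20\Gamma+5a.\tag{3.6}$$
In case (P), we may take $\tau$ to be the identity, and (3.4) follows. It remains to prove (3.4) in case (R).

**Step 4.** We estimate the motion on the grid $2^{-i\rho}$ between consecutive powers of two.

Let $\kappa(i)$ be the first index $k$ with $t_k=2^{-i\rho}$. For $0\le l\le d$, put
$$U^l_i=Y_{\kappa(2^li)},\qquad\zeta^l_i=z_{\kappa(2^li)} .$$
Consecutive parameters of $U^l$ have ratio $\theta=2^{-h}$, where $h=2^{l-d}\le1$. In particular, (3.6) applies to $U^d$. By (2.1),
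$$(1-\theta)\langle\zeta^l_i-U^l_i,\Delta U^l_i\rangle+\theta\langle\Delta\zeta^l_i-\Delta U^l_i,\Delta U^l_i\rangle\ge0 .$$
It follows that
$$\|\Delta U^l_i\|_2^2\le\|\Delta\zeta^l_i\|_2^2+2(2^h-1)\langle\zeta^l_i-U^l_i,\Delta U^l_i\rangle .$$
Sum over $i$. Using $2^h-1\le h$, $[U^l,U^l]\ge0$ and (3.5), we obtain
$$q(U^l)\le a+2^{1+l-d}\,\Gamma.\tag{3.7}$$

Define $D_i=U^0_i-U^d_{\lfloor i/2^d\rfloor}$. Then $D=\sum_{l=0}^{d-1}D^l$, where
$$D^l_i=U^l_{\lfloor i/2^l\rfloor}-U^{l+1}_{\lfloor i/2^{l+1}\rfloor}.$$
With $j=\lfloor i/2^l\rfloor$, the term $D^l_i$ equals $0$ for even $j$ and $\Delta U^l_j$ for odd $j$. Hence $V_2(D^l)^2\le4\sum_j|\Delta U^l_j|^2$ pointwise. By (3.7),
$$\|V_2(D)\|_2\le2\sum_{l=0}^{d-1}q(U^l)^{1/2}\le2m\sqrt a+7\sqrt\Gamma .$$
Lemma 2.3 (b) now yields
$$E_\rho(D)\le24m^2a+294\,\Gamma.\tag{3.8}$$

**Step 5.** We prove (3.4) and complete the proof of the claim.

For each $k$, let $i(k)$ be the integer $i$ with $\kappa(i)\le k<\kappa(i+1)$, and put $\bar t_k=2^{-i(k)\rho}$. Then $0\le1-t_k/\bar t_k\le\rho$. Applying (2.2) at $\xi_k$, and then replacing $\xi_k$ by $z_k$, gives
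$$\|y_k-J_{\bar t_k}z_k\|_\infty\le3\rho .$$
Put $F_k=J_{\bar t_k}z_k-U^0_{i(k)}$, so that
$$J_{\bar t_k}z_k=F_k+D_{i(k)}+U^d_{\lfloor i(k)/2^d\rfloor}.\tag{3.9}$$

On each block $[\kappa(i),\kappa(i+1))$, the path $F$ starts at zero and satisfies $\|F_k-F_j\|_p\le\|z_k-z_j\|_p$ for $p=1,2$. Thus $\ell(F)\le2\ell(z)$.

Next consider a subpath of $F$. Its increments within blocks contribute at most $Q(z)$ to $q$. An increment between different blocks contributes at most $2\|F_j\|_2^2+2\|F_k\|_2^2$. Each block contains at most one left endpoint and one right endpoint of such increments, and $\|F_k\|_2\le\|z_k-z_{\kappa(i(k))}\|_2$. These increments therefore contribute at most $4Q(z)$. We conclude that
$$\rho\,\ell(F)+Q(F)\le5a .$$

In (3.9), replace $D$ and $U^d$ by paths within distance $\rho$ that nearly attain $E_\rho(D)$ and $E_\rho(U^d)$. The resulting path $w$ lies within $5\rho$ of $y$. By (3.6) and (3.8), the number $\rho\,\ell(w)+Q(w)$ is bounded, up to an arbitrarily small error, by
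$$3\big(5a+24m^2a+294\Gamma+20\Gamma+5a\big)<1000\,(m^2a+\Gamma).$$
This proves (3.4).

In both cases (R) and (P), it follows that $E_\sigma(y)\le10^4(m^2a+\Gamma)$ for $5\rho\le\sigma\le10\rho$. As $d$ varies, these intervals cover $[5\cdot2^{-m},5]$, while $E_\sigma(y)=0$ for $\sigma\ge1$. Letting $b\downarrow b_0$, we find
$$b_0\le10^4\big(m^2a+3m\Lambda a+3mb_0/\Lambda\big).$$
The choice $\Lambda=6\cdot10^4m$ absorbs the last term and proves the claim.

**Step 6.** We deduce (a), (b) and (c).

Let $0<\rho\le1$, and put $m_i=\lceil\log_2(3/\rho)\rceil+3(M-i)$. Starting from (3.3), apply the claim and Lemma 2.3 (d) repeatedly. This gives
$$E_\sigma(x^i)\le240\,(6C_0m_1^2)^{i-1}\|u\|_2^2\qquad\text{for }\sigma\ge2^{-m_i}.$$
Take $i=M$ and $\sigma=\rho/3$. Lemma 2.3 (a) then proves (3.2).

All increments of $x$ have norm at most $2$ almost everywhere, so
$$V_r(x)^r\le\sum_{j\ge0}2^{(1-j)r}N_{2^{-j}}(x).$$
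Assertion (b) follows from (a), because $\sum_j2^{-j(r-2)}(j+1)^{2M-2}<\infty$.

By (b), the sequence $(x_n(\omega))$ is Cauchy for almost every $\omega$. Bounded convergence gives convergence in $\mathcal H$. Finally, the $J^i_t$ are nonexpansive and $J^i_tv\to P_iv$ in $\mathcal H$ for every $v$, which identifies the limit in (c). □

We first apply the theorem to the operator (1.1). The parameters need not be bounded away from zero.

**Corollary 3.2.** *Let $R_i$ be maximal monotone on $H$, and let $B_i:H\to H$ be $\eta_i$-inverse strongly monotone. Assume that $\Omega=\bigcap_{i=1}^M(B_i+R_i)^{-1}(0)\ne\emptyset$. Let $v_n$ be the image of $u\in H$ under (1.1), with parameters $t_{i,n}\in(0,2\eta_i]$ that are monotone in $n$. Then*
$$V_r(v)\le C_{M,r}\operatorname{dist}(u,\Omega)\qquad(r>2).$$

*Proof.* Fix $x^*\in\Omega$. Replacing $R_i$ by $R_i+B_ix^*$ and $B_i$ by $B_i-B_ix^*$ leaves (1.1) unchanged. After this replacement, the resolvents and the nonexpansive mappings $I-2\eta_iB_i$ all fix $x^*$. Moreover,
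$$I-tB_i=(1-c)I+c(I-2\eta_iB_i),\qquad c=t/(2\eta_i).$$
Apply Theorem 3.1 in the one-point case with $M+1$ families, the first consisting of identity mappings. □

For linear families, interpolation removes the boundedness assumption.

**Corollary 3.3.** *Let $H=\mathbb R$. Suppose that each $(J^i_t)$ consists either of the Abel means of a linear DS operator or of conditional expectations along a filtration. Let $x_n=J^M_{t_{M,n}}\cdots J^1_{t_{1,n}}u$, with monotone parameter sequences. If $1<p<\infty$ and $r>\max\{p,p/(p-1)\}$, then*
$$\|V_r(x)\|_p\le C_{M,p,r}\|u\|_p\qquad(u\in L^p).$$

*Proof.* Iterating the maximal inequalities of Doob and of Dunford and Schwartz [10] shows that $u\mapsto\sup_n|x_n|$ is bounded on $L^s$ for $1<s<\infty$. For $2<r_0<r$, we have
$$V_r(x)\le V_{r_0}(x)^{r_0/r}\big(2\sup_n|x_n|\big)^{1-r_0/r}.$$
If $u$ is the indicator of a set $A$, then Theorem 3.1 (b) and Hölder's inequality give
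$$\|V_r(x)\|_p\le C\mu(A)^{1/p},\qquad\frac1p=\frac1r+\frac{1-r_0/r}{s}.$$
As $r_0$ and $s$ vary, this covers the open range $1/r<1/p<1-1/r$. The operator $u\mapsto V_r(x)$ is sublinear. Restricted type at two exponents implies strong type at all intermediate ones [5, Chapter 4], which proves the assertion. □

Two examples show that the logarithm in (3.2) and the monotonicity of the parameters are both needed.

**Example 3.4.** *For each $M$ there is $c_M>0$ with the following property. For every sufficiently small $\rho$, there are maximal monotone operators $R_1,\dots,R_M$ on a Euclidean space with common zero $0$, a vector $u$ with $|u|=3\sqrt M$, and decreasing parameters $t_k$, such that $x_k=J_{R_M,t_k}\cdots J_{R_1,t_k}u$ satisfies*
$$N_\rho(x)\ge c_M\,\rho^{-2}\big(\log(1/\rho)\big)^{2M-2}.$$

Regard $H=\mathbb C^n\times\mathbb R^M$ as a real Hilbert space, and write $\mathbf i=\sqrt{-1}$. We shall choose $\gamma,\varepsilon>0$ depending only on $M$. For $0\le s\le1$, put $h^0(s)=0$ and
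$$h^\nu(s)=\Big(\varepsilon(-\mathbf i\gamma j)^{\nu-1}2^{-j}e^{\mathbf i4^js}\Big)_{j=1}^n\qquad(1\le\nu\le M).$$
For $0\le\nu\le M$, define
$$\xi^\nu(s)=\big(h^\nu(s);\ \underbrace{1+s,\dots,1+s}_{\nu},\ \underbrace{3,\dots,3}_{M-\nu}\big).$$
The vector $u=\xi^0(s)$ does not depend on $s$. If $s'<s$ and $\eta=s-s'$, direct calculation gives
$$\langle\xi^{\nu-1}(s)-\xi^\nu(s),\ \xi^\nu(s)-\xi^\nu(s')\rangle=(2-s)\eta+\varepsilon^2\Sigma_\nu(\eta),\tag{3.10}$$
where
$$\Sigma_\nu(\eta)=\sum_{j=1}^n4^{-j}\Big[(\gamma j)^{2\nu-3}\sin(4^j\eta)-(\gamma j)^{2\nu-2}\big(1-\cos(4^j\eta)\big)\Big].$$
The sine terms are omitted when $\nu=1$.

Let $l$ be the largest integer in $[0,n]$ with $4^l\eta\le1$. For $j\le l$, we have
$$4^{-j}\sin(4^j\eta)\ge\eta/2,\qquad4^{-j}\big(1-\cos(4^j\eta)\big)\le4^{j-l}\eta .$$
For $l<j\le n$, we have $4^{-j}\le4^{l+1-j}\eta$. Hence there is $C$, depending only on $M$, such that $\Sigma_1(\eta)\ge-C\eta$ and, for $\nu\ge2$,
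$$\Sigma_\nu(\eta)\ge\gamma^{2\nu-3}\eta\Big[\frac{l^{2\nu-2}}{4\nu}-C(l+1)^{2\nu-3}-C\gamma(l+1)^{2\nu-2}\Big].$$
Take $\gamma=1/(8CM)$. The bracket is then a polynomial in $l$ with positive leading coefficient. Thus $\Sigma_\nu(\eta)/\eta$ is bounded below, uniformly in $n$ and $\eta$.

We can therefore choose $\varepsilon$, independently of $n$, so that (3.10) is strictly positive and $|h^\nu(s)|\le1$. Then also
$$\langle\xi^{\nu-1}(s)-\xi^\nu(s),\xi^\nu(s)\rangle=(2-s)(1+s)-|h^\nu(s)|^2>0 .$$
Put $s_k=(k-1)4^{-n}$ for $1\le k\le4^n+1$. By these strict inequalities, the finite sets
$$\{(0,0)\}\cup\big\{\big(\xi^\nu(s_k),\ \delta^{-k}(\xi^{\nu-1}(s_k)-\xi^\nu(s_k))\big):1\le k\le4^n+1\big\}$$
are monotone for all sufficiently small $\delta>0$. Extend them to maximal monotone operators $R_\nu$, and put $t_k=\delta^k$. Then $J_{R_\nu,t_k}\xi^{\nu-1}(s_k)=\xi^\nu(s_k)$, so $x_k=\xi^M(s_k)$.

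The last complex coordinate shows that each of the first $4^n$ increments of $x$ has norm greater than
$$\rho_n=\tfrac12\varepsilon(\gamma n)^{M-1}2^{-n}.$$
Given a small $\rho$, take the largest $n$ with $\rho_n\ge\rho$. Then $\rho>\rho_{n+1}\ge\rho_n/2$, and hence
$$\rho^2N_\rho(x)\ge\varepsilon^2(\gamma n)^{2M-2}/16 .$$
Since $n$ is comparable to $\log(1/\rho)$, the assertion follows.

**Example 3.5.** *There are a finite measure space, two admissible families $(J_t)$ and $(J'_t)$ of type (R) on $L^2(\mu;\mathbb R)$ fixing $0$, a bounded function $u$, and parameters $t_n,t'_n\to\infty$ with $(t_n)$ nondecreasing, such that $J'_{t'_n}J_{t_n}u$ diverges on a set of positive measure.*

Let $S$ consist of $[0,1)$ with Lebesgue measure, together with the following atoms for each $d\ge1$:

- atoms $\omega_{d,1},\dots,\omega_{d,d}$, each of mass $4^{-d}$;
- for every $\alpha\in\{-1,1\}^d$, two atoms $b_\alpha$ and $b'_\alpha$, each of mass $2d\,4^{-d}$.

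The total mass is finite. For each $d$, partition $[0,1)$ into intervals $I_{\alpha,\beta}$ of length $4^{-d}$, indexed by $\alpha,\beta\in\{-1,1\}^d$. Let $u=4$ at all $b_\alpha$ and $b'_\alpha$, and let $u=0$ elsewhere.

For $\alpha\in\{-1,1\}^d$, let $T_\alpha y$ agree with $y$, except that
$$T_\alpha y(b_\alpha)=0,\qquad T_\alpha y(\omega_{d,i})=\alpha_i\max\{\alpha_iy(\omega_{d,i}),\ y(b_\alpha)-1\}.$$
This mapping fixes $0$ and is nonexpansive in $L^\infty$. It is nonexpansive in $L^1$ because $b_\alpha$ has mass at least $d\,4^{-d}$.

For $\beta\in\{-1,1\}^d$, put $c=(1-y(b'_\beta))_+$. Let $\pi_i$ be the projection of $y(\omega_{d,i})$ onto $[-c,c]$, and set
$$v_i=y(\omega_{d,i})-\pi_i,\qquad\phi_\alpha=\tfrac12\big(\min_i\alpha_iv_i\big)_+\qquad(\alpha\in\{-1,1\}^d).$$
Let $T'_\beta y$ agree with $y$, except that
$$T'_\beta y(b'_\beta)=0,\qquad T'_\beta y(\omega_{d,i})=\pi_i,\qquad T'_\beta y=\max\{y,\phi_\alpha\}\ \text{ on each }I_{\alpha,\beta}.$$
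This mapping also fixes $0$ and is nonexpansive in $L^\infty$. To check the $L^1$ condition, mark the quantities belonging to a second function by tildes. At most one $\phi_\alpha$ is nonzero for each function, so
$$\sum_\alpha|\phi_\alpha-\tilde\phi_\alpha|\le\sum_i|v_i-\tilde v_i| .$$
For fixed $c$, both $\pi_i$ and $v_i$ are nondecreasing in $y(\omega_{d,i})$. Hence
$$|\pi_i-\tilde\pi_i|+|v_i-\tilde v_i|\le|y(\omega_{d,i})-\tilde y(\omega_{d,i})|+2|c-\tilde c| .$$
Since $b'_\beta$ has mass $2d\,4^{-d}$, the mapping $T'_\beta$ is nonexpansive in $L^1$.

Number all sign vectors by $j(\alpha)=1,2,\dots$, in order of increasing length. Put $\delta=10^{-3}$ and
$$R=\sum_\alpha\delta^{j(\alpha)}(I-T_\alpha),\qquad R'=\sum_\alpha\delta^{j(\alpha)}(I-T'_\alpha).$$
Each of these operators is a positive multiple of $I-T$ for a DS mapping $T$. Their resolvents $J_t$ and $J'_t$ therefore form admissible families.

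If $\|y\|_\infty\le4$ and
$$y+\sum_{j(\alpha')\le j}\delta^{j(\alpha')-j}(y-T_{\alpha'}y)=f,\tag{3.11}$$
then the omitted terms of $\delta^{-j}Ry$ have total $L^\infty$ norm at most $9\delta$. Hence $\|J_{\delta^{-j}}f-y\|_\infty\le9\delta$. The same observation applies to the primed operators.

Put $g_j(\alpha')=4/(1+\delta^{j(\alpha')-j})$ if $j(\alpha')\le j$, and $g_j(\alpha')=4$ otherwise. For $\alpha,\beta\in\{-1,1\}^d$, define two functions as follows.

| | at $b_{\alpha'}$ | at $b'_{\alpha'}$ | at $\omega_{d,i}$ | on $I_{\alpha,\beta}$ | elsewhere |
|---|---|---|---|---|---|
| $y$ | $g_{j(\alpha)}(\alpha')$ | $4$ | $\alpha_i/2$ | $0$ | $0$ |
| $y'$ | $g_{j(\alpha)}(\alpha')$ | $g_{j(\beta)}(\alpha')$ | $\alpha_i/4$ | $1/16$ | $0$ |

If $j(\alpha')<j(\alpha)$, then $y(b_{\alpha'})\le4\delta$, and $T_{\alpha'}$ changes $y$ only at $b_{\alpha'}$. Also $y(b_\alpha)=2$ and $T_\alpha y(\omega_{d,i})=\alpha_i$. Thus $y$ satisfies (3.11) with $j=j(\alpha)$ and $f=u$.

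Similarly, if $j(\alpha')<j(\beta)$, then $T'_{\alpha'}$ changes $y'$ only at $b'_{\alpha'}$. For $T'_\beta y'$, we have $c=0$ and $\phi_\alpha=1/8$, while all other $\phi$'s vanish. Thus $y'$ satisfies the primed version of (3.11) with $j=j(\beta)$ and $f=y$. Consequently,
$$\Big|J'_{\delta^{-j(\beta)}}J_{\delta^{-j(\alpha)}}u-\tfrac1{16}\mathbf 1_{I_{\alpha,\beta}}\Big|\le18\delta<\tfrac1{32}\qquad\text{a.e. on }[0,1).$$

List the pairs $(\alpha,\beta)$ of equal length in order of nondecreasing $j(\alpha)$, and use the parameters $t=\delta^{-j(\alpha)}$ and $t'=\delta^{-j(\beta)}$. Both tend to infinity, and the first is nondecreasing. Every point of $[0,1)$ lies in infinitely many of the intervals $I_{\alpha,\beta}$ and outside infinitely many of them. The products therefore diverge almost everywhere on $[0,1)$.

*Remark 3.6.* We close by comparing Theorem 3.1 with earlier work and stating its limits.

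(a) The parameter estimates in [8] depend on the operators and on the parameter intervals. For monotone parameters and a fixed input, Corollary 3.2 has a constant depending only on $M$ and $r$. It concerns the multi-step operator itself and does not replace the convergence theorem for the viscosity iteration in [8].

(b) In contrast with [9, 10, 25], Theorem 3.1 requires no linearity. In contrast with [23], it allows several mappings and vector values, and it uses no order structure. Example 3.5 shows that the restriction to monotone parameters cannot simply be dropped.

(c) For a single martingale or ergodic average, the $L^2$ jump inequality has order $\rho^{-2}$ [6, 12, 20]. Theorem 3.1 and Example 3.4 show that, in our class, each further factor costs exactly two powers of $\log(1/\rho)$. The effect resembles the logarithmic growth of triangular truncation [16]. In particular, Theorem 3.1 (b) is false for $r=2$ whenever $M\ge2$.

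(d) We have not settled the case of unbounded $u-x^*$ for nonlinear products, nor the corresponding problem for Halpern means. We also do not claim that the range of exponents in Corollary 3.3 is optimal.

## References

[1] J. Antezana, E. Ghiglioni, D. Stojanoff, *Ergodic theorem in Hadamard spaces in terms of inductive means*, arXiv:1808.02060.

[2] T. Austin, *A CAT(0)-valued pointwise ergodic theorem*, J. Topol. Anal., **3** (2011), 145–152.

[3] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, (2017).

[4] Ph. Bénilan, M. G. Crandall, *Completely accretive operators*, in: Semigroup Theory and Evolution Equations, Dekker, New York, (1991), 41–75.

[5] C. Bennett, R. Sharpley, *Interpolation of Operators*, Academic Press, Boston, (1988).

[6] J. Bourgain, *Pointwise ergodic theorems for arithmetic sets*, Publ. Math. IHÉS, **69** (1989), 5–45.

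[7] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24** (1967), 82–90.

[8] L.-C. Ceng, A. Latif, A. E. Al-Mazrooei, *Algorithms for common solutions of generalized mixed equilibrium problems and system of variational inclusion problems*, J. Nonlinear Sci. Appl., **9** (2016), 3397–3423.

[9] N. Dunford, *An individual ergodic theorem for non-commutative transformations*, Acta Sci. Math. (Szeged), **14** (1951), 1–4.

[10] N. Dunford, J. T. Schwartz, *Convergence almost everywhere of operator averages*, J. Rational Mech. Anal., **5** (1956), 129–178.

[11] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[12] R. L. Jones, R. Kaufman, J. M. Rosenblatt, M. Wierdl, *Oscillation in ergodic theory*, Ergodic Theory Dynam. Systems, **18** (1998), 889–935.

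[13] R. L. Jones, J. M. Rosenblatt, M. Wierdl, *Oscillation inequalities for rectangles*, Proc. Amer. Math. Soc., **129** (2001), 1349–1358.

[14] M. A. Krasnosel'skiĭ, A. V. Pokrovskiĭ, *Systems with Hysteresis*, Springer, Berlin, (1989).

[15] U. Krengel, *An example concerning the nonlinear pointwise ergodic theorem*, Israel J. Math., **58** (1987), 193–197.

[16] S. Kwapień, A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., **34** (1970), 43–68.

[17] C. Le Merdy, Q. Xu, *Strong q-variation inequalities for analytic semigroups*, Ann. Inst. Fourier, **62** (2012), 2069–2097.

[18] D. Lépingle, *La variation d'ordre p des semi-martingales*, Z. Wahrsch. Verw. Gebiete, **36** (1976), 295–316.

[19] M. Mirek, T. Z. Szarek, J. Wright, *Oscillation inequalities in ergodic theory and analysis: one-parameter and multi-parameter perspectives*, Rev. Mat. Iberoam., **38** (2022), 2249–2284.

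[20] G. Pisier, Q. Xu, *The strong p-variation of martingales and orthogonal series*, Probab. Theory Related Fields, **77** (1988), 497–514.

[21] K. Shimoji, W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math., **5** (2001), 387–404.

[22] S. Takahashi, W. Takahashi, M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl., **147** (2010), 27–41.

[23] R. Wittmann, *Hopf's ergodic theorem for nonlinear operators*, Math. Ann., **289** (1991), 239–253.

[24] L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math., **67** (1936), 251–282.

[25] A. Zygmund, *An individual ergodic theorem for non-commutative transformations*, Acta Sci. Math. (Szeged), **14** (1951), 103–110.
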